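# A polynomial gap in transfer by convex feature learning with squared insensitive losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive operator of trace at most $B$ is learned from $n$ tasks and supplies the feature map for new tasks. Maurer's transfer bound charges $B/\sqrt n$ for this. For the squared $\varepsilon$-insensitive loss and the one-sided square loss we show that the best exponent of $B$ in a uniform bound of this form is $3/4$. The same exponent governs the worst case of convex multi-task feature learning, solved to inverse polynomial accuracy, whereas an online method has exponent $1/2$, up to a logarithm. With the one-sided loss and large samples per task, the convex method can fit nearly $B^{3/2}$ tasks almost perfectly and do little better than the zero predictor on the next one, while the online method has risk near zero. The lower bounds with exponent $3/4$ do not cover the ordinary square loss.

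## 1 Introduction

Imagine a workshop which calibrates instruments. Each instrument arrives with $m$ reference measurements, to which the workshop fits a regularized linear model. After $n$ instruments it refits all the models jointly, optimizing the regularizer along with them, and keeps that regularizer for the instruments still to come. How large must $n$ be before the regularizer can be trusted?

To make the question precise, let the inputs lie in the unit ball of a Hilbert space $H$ and the outputs in $[0,1]$. The regularizer is described by a member of

$$\mathcal D_B=\{D\succeq 0:\operatorname{tr}D\le B\},$$

where $B=\lambda^{-1}$ is the inverse of the usual regularization parameter. On a sample $z=((x_i,y_i))_{i\le m}$ one solves

$$\xi(D,z)=\min_{v\in H}\ \frac1m\sum_{i=1}^m\ell\big(\langle v,D^{1/2}x_i\rangle,y_i\big)+\|v\|^2\tag{1}$$

and predicts with the weight vector $D^{1/2}v$. The expected test loss of this procedure on a new task is the *transfer risk* $R(D)$. The joint fit is the convex multi-task feature learning of Argyriou, Evgeniou and Pontil [1], which minimizes

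$$\Xi_n(D)=\frac1n\sum_{l=1}^n\xi(D,z^l)$$

over $\mathcal D_B$. It is equivalent to trace norm regularization of the matrix of weight vectors.

Maurer [13] bounded $R(D)$ by the average training error on past tasks, uniformly in $D$, and applied the bound to this method in his section 6.3. The part of the bound which depends on $B$ and $n$ has order $B/\sqrt n$, so about $B^2$ tasks suffice. A counting argument shows that about $B$ tasks are necessary. One might expect a finer analysis of the method to close this gap. The following example shows that this is impossible for some of the losses admitted in [13].

**Theorem 1.** *Let $\ell(t,y)=(y-t)_+^2$, $\gamma\in(0,1/4)$ and $\varepsilon\in(0,1)$. For all sufficiently large $B$ there is a distribution of tasks with the following properties, whenever $m\ge B^3$ and $B^{1+\gamma}\le n\le B^{3/2-\gamma}$.*

*(i) With probability at least $1-\varepsilon$, every minimizer $\hat D$ of $\Xi_n$ on $\mathcal D_B$ has average training error at most $\varepsilon$ and transfer risk $R(\hat D)\ge1-\varepsilon$.*

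*(ii) From the same data, the online method of section 5.2 computes $\bar D\in\mathcal D_B$ with $\mathbb ER(\bar D)\le\varepsilon$.*

Three remarks put this in perspective.

1. The zero predictor always has risk at most 1, so the failure in (i) is almost complete. By (ii), neither the class $\mathcal D_B$ nor a shortage of data is responsible for it.
2. The exponent $3/2$ is exact. We improve $B/\sqrt n$ to $B^{3/4}/\sqrt n$, so the failure disappears for $n\gg B^{3/2}$.
3. The example depends on $B$, needs many examples per task, and needs a loss which vanishes on an interval. It extends to the squared insensitive loss, with all errors multiplied by a factor between $B^{-\gamma}$ and 1. It does not extend to the square loss.

Section 2 states the general results, of which Theorem 2 is the main one. Section 3 collects the tools, section 4 constructs the example, and section 5 proves the bounds which match it. Earlier work is discussed in section 6, and an appendix lists the notation.

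## 2 Overview

The setting is that of [13]. The space $H$ is real, separable and infinite dimensional, $\|\cdot\|_p$ is the Schatten norm of an operator or matrix, and $B\ge1$.

### 2.1 Losses and algorithms

For a tolerance $\tau\in[0,\infty]$ we use the loss

$$\ell(t,y)=\operatorname{dist}\big(t,[y,y+\tau]\big)^2 .$$

For $\tau=0$ this is the square loss. For $0<\tau<\infty$ it is the squared $(\tau/2)$-insensitive loss of support vector regression, with the labels shifted by $\tau/2$. For $\tau=\infty$ it is the one-sided loss of Theorem 1.

Let $v_D(z)$ be the minimizer in (1), let $\omega_D(z)=D^{1/2}v_D(z)$, and let $\hat\ell(D,z)$ be the average loss of $\omega_D(z)$ on $z$. Comparison with $v=0$ gives

$$\hat\ell(D,z)+\|v_D(z)\|^2=\xi(D,z)\le1.\tag{2}$$

Together with Lemma 1 below, this shows that for every $\tau$ the base algorithm is 1-bounded and has kernel stability 2 in the sense of [13]. Theorem 2 of that paper therefore applies to it.

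### 2.2 Environments

A task is a probability measure $\mu$ on input-output pairs, and an environment is a probability measure $\rho$ on tasks. A random sample $z$ arises by drawing $\mu\sim\rho$ and then $z\sim\mu^m$. The data $z^1,\dots,z^n$ are independent copies of $z$. We set

$$R(D)=\mathbb E_{\mu\sim\rho}\mathbb E_{z\sim\mu^m}\mathbb E_{(x,y)\sim\mu}\,\ell(\langle\omega_D(z),x\rangle,y),\qquad \Xi(D)=\mathbb E\,\xi(D,z),\qquad\Xi^*=\inf_{\mathcal D_B}\Xi .$$

The total covariance operator is $C=\mathbb E_{\mu\sim\rho}\mathbb E_{(x,y)\sim\mu}\,x\otimes x$. For $f\in\{\hat\ell,\xi\}$ the inter-task deviation is

$$\Delta_n(f)=\sup_{D\in\mathcal D_B}\Big(\mathbb Ef(D,z)-\frac1n\sum_{l=1}^nf(D,z^l)\Big).$$

### 2.3 A lower bound for convex feature learning

**Theorem 2.** *There is a numerical constant $c_0$ with the following property. Let $\tau\in(0,\infty]$, $\gamma\in(0,1/2)$ and $\varepsilon\in(0,1)$. For all sufficiently large $B$ there are environments $\rho,\rho'$ and a number $\kappa\in[B^{-\gamma},1]$, with $\kappa=1$ if $\tau=\infty$, such that the following holds for all $m\ge B$.*

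*(i) In $\rho$ we have $\Xi^*\le\varepsilon\kappa$. If $B\le n\le B^{3/2-\gamma}$, then with probability at least $1-\varepsilon$ every $D\in\mathcal D_B$ with $\Xi_n(D)\le\inf_{\mathcal D_B}\Xi_n+B^{-c_0}$ satisfies*

$$\Xi_n(D)\le\varepsilon\kappa\qquad\text{and}\qquad\min\{R(D),\Xi(D)\}\ge(1-\varepsilon)\kappa .$$

*(ii) In $\rho'$ we have $\mathbb E\Delta_n(f)\ge B^{3/4-\gamma}/\sqrt n$ for all $n\ge B^{3/2}$ and $f\in\{\hat\ell,\xi\}$.*

Part (ii) excludes any uniform bound of order $B^a/\sqrt n$ with $a<3/4$, even as $n\to\infty$. Part (i), with $n$ near $B^{3/2-\gamma}$, excludes such a bound on the excess $\Xi(\hat D)-\Xi^*$ of the empirical minimizer, whatever the method of proof.

### 2.4 Matching bounds

**Theorem 3.** *For every $\tau\in[0,\infty]$, every environment and $f\in\{\hat\ell,\xi\}$ we have $\mathbb E\Delta_n(f)\le18B^{3/4}/\sqrt n$. With probability at least $1-\delta$, all $D\in\mathcal D_B$ satisfy*

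$$R(D)\le\frac1n\sum_{l=1}^n\hat\ell(D,z^l)+11B\sqrt{\frac{\|C\|_\infty}m}+\frac{18B^{3/4}}{\sqrt n}+\sqrt{\frac{\ln(1/\delta)}{2n}} .$$

In particular an empirical minimizer satisfies $\mathbb E\,\Xi(\hat D)\le\Xi^*+18B^{3/4}/\sqrt n$. Other methods do better.

**Theorem 4.** *Let $\tau\in[0,\infty]$.*

*(i) For $n\ge3$ and every environment, the method of section 5.2 returns $\bar D\in\mathcal D_B$ with*

$$\mathbb E\,\Xi(\bar D)\le\Xi^*+4\sqrt{\frac{B\ln n}n},\qquad\mathbb ER(\bar D)\le\mathbb E\,\Xi(\bar D)+11B\sqrt{\frac{\|C\|_\infty}m}.$$

*(ii) Let $\varepsilon\in(0,1)$ and $1\le n\le\varepsilon^2B/4$. For every method with output $\tilde D\in\mathcal D_B$ there is an environment with $\Xi^*\le\varepsilon$ and $\mathbb E\,\Xi(\tilde D)\ge\mathbb ER(\tilde D)\ge1-\varepsilon$.*

Theorem 1 follows from Theorem 2 (i), applied with $\varepsilon/2$, and Theorem 4 (i), because $\|C\|_\infty\le1$.

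### 2.5 Proof strategy

An operator of trace $B$ has room for about $\sqrt B$ directions of size $\sqrt B$ and about $B$ directions of size one. The matrix block coupling the two groups has about $B^{3/2}$ entries. We make the minimizer use this block as a record of the tasks it has seen, with one bit for every possible task.

A single entry has too little influence on (1) to be read by a task. Each column of the block will therefore hold an error-correcting encoding of about $\sqrt B$ bits. Examples with label 0 impose linear inequalities on the weight vector, and these inequalities spread a conflict at one bit over the whole column. A task is then solved if its bit is 1 and is missed if its bit is 0.

Setting all bits to 1 gives an excellent feature map. But the observed tasks insist only on their own bits, and a few tasks with very small labels persuade the minimizer to set all the others to 0.

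## 3 Notation and auxiliary results

We write $t_-=\max(-t,0)$, and "avg" denotes an average over a finite list.

### 3.1 Known inequalities

Theorem 6 of [13] concerns a base algorithm whose output has norm at most 1 and a loss with Lipschitz constant $M(K)$ on $[-K,K]$. It gives

$$R(D)-\mathbb E\hat\ell(D,z)\le\sqrt{2\pi/m}\;M(\|D\|_\infty^{1/2})\,(\|D\|_1\|C\|_\infty)^{1/2}.$$

Here $M(K)=2(K+1)$, so for $D\in\mathcal D_B$

$$R(D)\le\mathbb E\hat\ell(D,z)+11B\sqrt{\|C\|_\infty/m}.\tag{3}$$

By Theorem 4 of [13], with independent standard normal variables $\mathsf g_l$,

$$\mathbb E\Delta_n(f)\le\frac{\sqrt{2\pi}}n\,\mathbb E\sup_{D\in\mathcal D_B}\sum_l\mathsf g_lf(D,z^l),\tag{4}$$

and with probability at least $1-\delta$ the variable $\Delta_n(f)$ exceeds the right side by at most $\sqrt{\ln(1/\delta)/(2n)}$.

Besides the bounds of Chernoff and Hoeffding we use three further facts.

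- Slepian's lemma [13, Theorem 5]: if one centered separable Gaussian process has increments of smaller variance than another, then it has the smaller expected supremum.
- The Golden–Thompson inequality [4]: $\operatorname{tr}e^{S+T}\le\operatorname{tr}(e^Se^T)$ for symmetric matrices.
- If $Y$ is binomial with parameters $n\ge2$ and $p\in[1/n,1-1/n]$, then $\mathbb E|Y-np|\ge\sqrt{np(1-p)/2}$ [3].

### 3.2 The base algorithm

For a sample $z$ define $X:H\to\mathbb R^m$ by $(Xw)_i=\langle x_i,w\rangle/\sqrt m$, so that $\|X\|_2\le1$. Put $\mathcal Y=m^{-1/2}\prod_i[y_i,y_i+\tau]$. For an operator $A$ from a Hilbert space to $\mathbb R^m$ consider

$$\min_{\theta\in\mathcal Y,\ v}\ \|\theta-Av\|^2+\|v\|^2 .$$

With $\alpha=\theta-Av$ and $K=AA^*$, the optimality conditions read

$$v=A^*\alpha,\qquad\theta=(I+K)\alpha,\qquad\langle\alpha,\theta'-\theta\rangle\ge0\quad\text{for all }\theta'\in\mathcal Y.\tag{5}$$

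At the optimum write $\hat\ell=\|\alpha\|^2$ and $\xi=\|\alpha\|^2+\|v\|^2=\langle\alpha,\theta\rangle\le1$. For $A=XD^{1/2}$ these are $\hat\ell(D,z)$ and $\xi(D,z)$.

**Lemma 1.** *Let primed quantities belong to a second operator $A'$, with the same $\mathcal Y$, and let $f\in\{\hat\ell,\xi\}$. Then*

*(i) $\xi'\ge\xi-\langle\alpha,(K'-K)\alpha\rangle$. In particular $\xi(D,z)$ is convex in $D$.*

*(ii) $|f-f'|\le2\|K-K'\|_\infty$. In particular $f$ depends on $A$ only through $K$.*

*(iii) $|f-f'|\le2\|A-A'\|_\infty$ if $A$ and $A'$ have the same domain.*

*Proof.* By (5), $\langle\alpha,\theta'\rangle\ge\xi$. Hence

$$0\le\langle\alpha'-\alpha,(I+K')(\alpha'-\alpha)\rangle=\xi'-2\langle\alpha,\theta'\rangle+\langle\alpha,(I+K')\alpha\rangle\le\xi'-\xi+\langle\alpha,(K'-K)\alpha\rangle .$$

This proves (i), and by symmetry (ii) for $\xi$.

Applying (5) to both problems gives $\langle\alpha-\alpha',\theta-\theta'\rangle\le0$. Substituting $\theta-\theta'=(I+K)(\alpha-\alpha')+(K-K')\alpha'$ yields $\|\alpha-\alpha'\|\le\|K-K'\|_\infty$, which proves (ii) for $\hat\ell$. Substituting instead $\theta-\theta'=\alpha-\alpha'+Av-A'v'$ yields

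$$\|\alpha-\alpha'\|^2+\|v-v'\|^2\le\langle(A-A')^*\alpha',v-v'\rangle-\langle\alpha-\alpha',(A-A')v'\rangle .$$

By Cauchy–Schwarz, the pairs $(\alpha,v)$ and $(\alpha',v')$ are at distance at most $\|A-A'\|_\infty$. Both lie in the unit ball, so (iii) follows. ∎

The next lemma concerns samples of a special form. They consist of copies of one pair $(x^\circ,1)$, whose input we call the *pivot*, and of pairs $(x,0)$, whose inputs we call *checks*. Neither this lemma nor (2) needs a bound on the inputs.

**Lemma 2.** *Let the pivot have relative frequency $p$ in $z$, and put $d=\langle x^\circ,Dx^\circ\rangle$.*

*(i) $\xi(D,z)\ge p/(1+pd)$.*

*(ii) Suppose that $0\le\langle x,Dx^\circ\rangle\le\tau d$ for every check $x$, the upper condition being void if $\tau=\infty$. Then $\xi(D,z)=p/(1+pd)$ and $\hat\ell(D,z)=p/(1+pd)^2$.*

*(iii) If $p>0$ and $\xi(D,z)\le p/(1+pd)+\zeta^2$ with $\zeta\ge0$, then a check $x$ of relative frequency $p_x>0$ satisfies*

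$$\langle x,Dx^\circ\rangle\ge-\zeta\,(p^{-1}+d)\,\big(p_x^{-1/2}+\|D^{1/2}x\|\big).$$

*Proof.* The strongly convex function $p\,\ell(\langle v,D^{1/2}x^\circ\rangle,1)+\|v\|^2$ has zero gradient at $v^\circ=pD^{1/2}x^\circ/(1+pd)$, where its value is $p/(1+pd)$. The objective in (1) is therefore at least

$$\frac p{1+pd}+\|v-v^\circ\|^2+\sum_xp_x\,\ell(\langle v,D^{1/2}x\rangle,0),$$

with equality at $v^\circ$. This gives (i). In case (ii) the last sum vanishes at $v^\circ$, so $v_D=v^\circ$. In case (iii) we get $\|v_D-v^\circ\|\le\zeta$ and $\langle v_D,D^{1/2}x\rangle\ge-\zeta p_x^{-1/2}$. Thus $\langle v^\circ,D^{1/2}x\rangle\ge-\zeta(p_x^{-1/2}+\|D^{1/2}x\|)$, which is the claim. ∎

### 3.3 A code and its linear inequalities

Let $q$ be an odd prime and $\mathbb F$ the field with $q$ elements. Put $r=(q+1)/2$ and $U=\{0,\dots,r-1\}\subset\mathbb F$. A *codeword* is a function $c:\mathbb F^N\to\mathbb F$ given by a polynomial of degree less than $r$ in each variable. By interpolation, every function $U^N\to\mathbb F$ extends to a unique codeword. For $S\subseteq U^N$ let $c_S$ be the extension of the indicator of $S$.

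Let $\mathcal V=\mathbb F^N\times\mathbb F$. We consider real vectors $u$ with one coordinate $u_0$ and further coordinates $u_{a,s}$ for $(a,s)\in\mathcal V$. A codeword $c$ is represented by the vector $[c]$ with $[c]_0=1$ and $[c]_{a,s}=\mathbf 1\{c(a)=s\}$.

Write $a^{t\to s}$ for the point $a$ with its $t$-th coordinate replaced by $s$. Let $\Phi$ be the list of all linear forms

$$u_{a,s},\qquad\frac1q\Big(u_0-\sum_{s\in\mathbb F}u_{a,s}\Big)\tag{6}$$

and

$$\varphi_{a,t,P,W}(u)=\frac1q\Big(\sum_{s\in W}\big(u_0-u_{a^{t\to s},P(s)}\big)-(|W|-r+1)\big(u_0-u_{a,P(a_t)}\big)\Big).\tag{7}$$

Here $a\in\mathbb F^N$, $1\le t\le N$, $W\in\{U,\mathbb F\}$, and $P$ is one of the $q^r$ univariate polynomials of degree less than $r$.

For $i\in U^N$ let $V_t(i)=\mathbb F^t\times\{(i_{t+1},\dots,i_N)\}$, so that $V_0(i)=\{i\}$ and $V_N(i)=\mathbb F^N$. We attach $N+2$ lists to $i$:

- $\Phi_0(i)$ consists of the two forms $-u_{i,0}$ and $u_{i,1}-u_0$.
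- $\Phi_t(i)$, for $1\le t\le N$, consists of the $\varphi_{a,t,P,\mathbb F}$ with $a\in V_{t-1}(i)$ and arbitrary $P$.
- $\Phi_{N+1}(i)=\Phi$.

In each of these forms the absolute values of the coefficients sum to at most 4.

**Lemma 3.** *Let $c$ be a codeword, let $u$ be any vector, and put $h(a)=u_0-u_{a,c(a)}$.*

*(i) $0\le\varphi([c])\le1$ for all $\varphi\in\Phi$. If $c(i)=1$, both forms in $\Phi_0(i)$ vanish at $[c]$.*

*(ii) Let $\zeta\ge0$. If $\varphi(u)\ge-\zeta$ for all $\varphi\in\Phi$ and $h\le\zeta$ on $U^N$, then $h\le(2q)^N\zeta$ on $\mathbb F^N$.*

*(iii) If $i\in U^N$ and $c(i)=0$, then*

$$(r/q)^Nu_0\le\operatorname*{avg}_{a\in\mathbb F^N}h(a)+q^r\sum_{t=0}^N\operatorname*{avg}_{\varphi\in\Phi_t(i)}\varphi(u)_- .$$

*Proof.* (i) Only the nonnegativity of (7) needs an argument, and only when $c(a)\ne P(a_t)$. In that case $P$ and $s\mapsto c(a^{t\to s})$ are different polynomials of degree less than $r$. They differ at no fewer than $|W|-r+1$ points of $W$.

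In the rest of the proof we use (7) with $P(s)=c(a^{t\to s})$.

(ii) With $W=U$ we get $h(a)\le\sum_{s\in U}h(a^{t\to s})+q\zeta$. By induction on $t$, $h\le(2q)^t\zeta$ on $\mathbb F^t\times U^{N-t}$.

(iii) Let $h_t$ be the average of $h$ over $V_t(i)$. With $W=\mathbb F$ the form (7) equals $\operatorname{avg}_sh(a^{t\to s})-(r/q)h(a)$. Average this over $a\in V_{t-1}(i)$. The forms involved make up a fraction $q^{-r}$ of $\Phi_t(i)$, so

$$(r/q)\,h_{t-1}\le h_t+q^r\operatorname*{avg}_{\varphi\in\Phi_t(i)}\varphi(u)_- .$$

Also $u_0=h_0+u_{i,0}\le h_0+2\operatorname{avg}_{\varphi\in\Phi_0(i)}\varphi(u)_-$. Chaining these inequalities, with $r/q\le1$, proves the claim. ∎

## 4 Proof of Theorem 2

Throughout this section $B$ is sufficiently large in terms of $\tau$, $\gamma$ and $\varepsilon$. Constants in $O(\cdot)$ may depend on $\gamma$.

### 4.1 The environment

Fix a prime $q\ge2^{12/\gamma}$, and let $N$ be the largest integer with $8q(2^{14}q^2)^N\le B$. Put

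$$\beta=2^{-N},\quad Q=q^N,\quad k=r^N,\quad J=\lfloor\beta^{13}B/2\rfloor,\quad\sigma=(1+\beta^5)Q,\quad b=J+\sigma|\mathcal V| .$$

Then $\ln B=O(N)$, so $\beta\to0$ as $B\to\infty$. We have $k\le Q\le\sqrt B$ and $\sigma|\mathcal V|\le2qQ^2\le\beta J$. Moreover $k\ge\beta Q$, and the maximality of $N$ gives $\beta^7\sqrt B=O(Q)$. It follows that

$$\beta^{-1}\le B^{\gamma/24},\qquad b\le(1+\beta)J\le\beta^{13}B,\qquad\beta^{22}B^{3/2}\le Jk\le B^{3/2}.\tag{8}$$

It is convenient to work with inputs of norm up to $4\beta^{-3}$, with the trace bound $b/\beta$, and with a tolerance of at least $\beta^{-3}$. Two changes of scale lead back to the theorem.

- Divide the inputs by $M=(\beta B/b)^{1/2}\ge\beta^{-6}$ and multiply the operators by $M^2$. No loss changes, the inputs move into the unit ball, and the trace bound becomes $B$.
- Put $\kappa=\min\{1,\tau^2\beta^6\}$ and carry out the construction with tolerance $\tau/\sqrt\kappa\ge\beta^{-3}$. Multiplying labels and tolerance by $\sqrt\kappa$ multiplies $v_D$ by $\sqrt\kappa$, and $\hat\ell$, $\xi$ and $R$ by $\kappa$. By (8), $\kappa\ge\beta^7\ge B^{-\gamma}$.

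From now on we use the convenient scale. An operator is *feasible* if it is positive semidefinite with trace at most $b/\beta$. By (8), $\langle x,Dx\rangle\le B$ for every feasible $D$ and every input $x$.

Choose orthonormal vectors $e_j$ for $1\le j\le J$ and $e_\nu$ for $\nu\in\mathcal V$. For $w\in H$ let $w^{(j)}$ be the vector $u$ with $u_0=\langle w,e_j\rangle$ and $u_\nu=\langle w,e_\nu\rangle$. For a form $\varphi$ define the input $x_{j,\varphi}$ by

$$\langle w,x_{j,\varphi}\rangle=\beta^{-3}\varphi(w^{(j)}).$$

There are three kinds of tasks.

- The *code task* $(j,i)$, for $j\le J$ and $i\in U^N$, produces $(e_j,1)$ with probability $1-\beta$. Otherwise it picks $t\in\{0,\dots,N+1\}$ and then $\varphi\in\Phi_t(i)$, both uniformly, and produces $(x_{j,\varphi},0)$.
- The *anchor task* $\nu\in\mathcal V$ produces $(\sigma^{-1/2}e_\nu,1)$ with probability $1-\beta$. Otherwise it produces $(\pm e_{\nu'},0)$, with a uniform sign and a uniform $\nu'\in\mathcal V\setminus\{\nu\}$.
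- The *tie-breaking task* $j\le J$ always produces $(\tilde x_j,\eta)$, where $\tilde x_j=e_j+k^{-1}\sum_{i\in U^N}e_{i,0}$. The label $\eta\le1/B$ is a negative power of $B$, to be fixed in section 4.3.

Pivots are indexed by $g\in\{1,\dots,J\}\cup\mathcal V$. Give them the probabilities $\pi_j=1/b$ and $\pi_\nu=\sigma/b$. With probability $\beta$, the environment $\rho$ picks a uniform tie-breaking task. Otherwise it draws $g\sim\pi$. If $g=\nu$ it picks the anchor task $\nu$, and if $g=j$ it picks the code task $(j,i)$ with uniform $i$. The environment $\rho'$ is uniform on the code tasks.

Let $d_g(D)=\langle x^\circ,Dx^\circ\rangle$, where $x^\circ$ is the pivot with index $g$. For feasible $D$ the vector $d(D)$ belongs to

$$\Sigma=\Big\{d\ge0:\sum_g\pi_gd_g\le1/\beta\Big\}.$$

Call a sample from a code or anchor task *typical* if the frequency of its pivot is within $\beta^6$ of $1-\beta$, and the frequency of every check of the task is at least half its probability. Since $|\Phi|=O(NQ)$, every check has probability at least $B^{-2/3}$. Also $m\beta^{12}\ge B^{3/4}$. The bounds of Chernoff and Hoeffding show that a sample is typical with probability at least $1-\exp(-B^{1/4})$.

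### 4.2 Operators which record the past

For a codeword $c$ put $\bar e_c=Q^{-1}\sum_ae_{a,c(a)}$ and $\psi_{j,c}=e_j-\bar e_c$. If $u=w^{(j)}$, then $\langle w,\psi_{j,c}\rangle$ is the average of the function $h$ of Lemma 3. We first show that an operator which is small in this one direction fails on many tasks.

**Lemma 4.** *Suppose that $\langle\psi_{j,c},D\psi_{j,c}\rangle\le4\beta^4$ and that $c(i)=0$ for some $i\in U^N$. Then on the code task $(j,i)$ both the expected training error and the expected test error of $\omega_D$ are at least $1-O(\beta)$.*

*Proof.* Let $z$ be typical, $w=\omega_D(z)$ and $u=w^{(j)}$. By (2),

$$\operatorname{avg}h=\langle v_D(z),D^{1/2}\psi_{j,c}\rangle\le2\beta^2.$$

Again by (2), and since $z$ is typical, we have for every $t$

$$\frac\beta{2(N+2)}\,\beta^{-6}\operatorname*{avg}_{\varphi\in\Phi_t(i)}\varphi(u)_-^2\le\hat\ell(D,z)\le1 .$$

Lemma 3 (iii) now gives

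$$(r/q)^Nu_0\le2\beta^2+q^r(N+1)\sqrt{2(N+2)}\,\beta^{5/2}\le3\beta^2 .$$

As $(r/q)^N\ge\beta$, the prediction $u_0$ at the pivot is at most $3\beta$, although the label there is 1. The pivot has probability $1-\beta$ and frequency at least $1-2\beta$, and atypical samples have probability at most $\beta$. ∎

**Lemma 5.** *Let $d\in\Sigma$ satisfy $\beta d_g=1+O(\beta^6)$ uniformly in $g$. Let $S=(S_1,\dots,S_J)$ be subsets of $U^N$, and write $c_j=c_{S_j}$. There is a feasible operator $D=D(d,S)$ with the following properties.*

*(i) $(De_j)^{(j)}=d_j[c_j]$ and $\langle e_\nu,De_{\nu'}\rangle=\sigma d_\nu\mathbf 1\{\nu=\nu'\}$. In particular $d(D)=d$.*

*(ii) The hypothesis of Lemma 2 (ii) holds for all samples from anchor tasks and from code tasks $(j,i)$ with $i\in S_j$.*

*(iii) $\langle\psi_{j,c_j},D\psi_{j,c_j}\rangle\le2\beta^4$ for all $j$.*

*Proof.* Define

$$f_\nu=\sqrt{\sigma d_\nu}\,e_\nu,\qquad f_j=t_je_j+d_j\sum_a\frac{e_{a,c_j(a)}}{\sqrt{\sigma d_{a,c_j(a)}}},$$

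with $t_j$ chosen so that $\|f_j\|^2=d_j$. This is possible, because the second summand has squared norm $d_j(1+O(\beta^6))/(1+\beta^5)\le d_j$. Let $\langle e_g,De_{g'}\rangle=\langle f_g,f_{g'}\rangle$, and let $D$ vanish on the orthogonal complement of the $e_g$. Then $D\succeq0$, its trace is $b\sum_g\pi_gd_g\le b/\beta$, and (i) holds.

For anchor tasks, (ii) is immediate from (i). For code tasks it follows from $\langle x_{j,\varphi},De_j\rangle=\beta^{-3}d_j\varphi([c_j])$ and Lemma 3 (i), since the tolerance is at least $\beta^{-3}$.

For any symmetric $D$,

$$\langle\psi_{j,c},D\psi_{j,c}\rangle=2\langle\psi_{j,c},De_j\rangle-\langle e_j,De_j\rangle+\langle\bar e_c,D\bar e_c\rangle .\tag{9}$$

For our $D$ and $c=c_j$ the first term is zero. The other two add up to $\beta^{-1}(\beta^5+O(\beta^6))$, which proves (iii). ∎

Let $d^\circ$ be the constant vector with entries $1/\beta$. Let $D^\circ=D(d^\circ,S)$ with $S_j=U^N$ for all $j$. By Lemma 2 (ii), $\xi(D^\circ,z)\le\beta$ for every sample from a code or anchor task. By the same lemma and a change of scale, a sample from the tie-breaking task $j$ has

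$$\xi(D,z)=\frac{\eta^2}{1+\langle\tilde x_j,D\tilde x_j\rangle}\tag{10}$$

for every $D$. Hence $\Xi^*\le2\beta$.

### 4.3 Every accurate minimizer records the past

Let $B\le n\le B^{3/2-\gamma}$. We work on the event that

- all observed samples from code and anchor tasks are typical,
- for every $g$, the number of samples with pivot index $g$ is within a factor $1\pm\beta^6$ of its mean $(1-\beta)\pi_gn$,
- every tie-breaking task has been observed.

By (8), these means are at least $\beta^{-13}/2$, and each tie-breaking task is expected at least $\beta^{-12}$ times. The event therefore fails with probability at most $n\exp(-B^{1/4})+3B\exp(-1/(6\beta))\le\beta$.

By (10) we can write $\Xi_n=F_0+\eta^2F_1$. Here $F_0$ collects the samples from code and anchor tasks, and $F_1$, with values in $[0,1]$, collects the others.

*Step 1: an exact minimizer of $F_0$.* Let $p_l$ and $g(l)$ be the pivot frequency and pivot index of the $l$-th sample. Summing over the samples which enter $F_0$, put

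$$\Psi(d)=\frac1n\sum_l\frac1{p_l^{-1}+d_{g(l)}} .$$

Lemma 2 (i) gives $F_0(D)\ge\Psi(d(D))$. Let $d^*$ minimize $\Psi$ on $\Sigma$. Since $\Psi$ is strictly decreasing in each variable, $\sum_g\pi_gd_g^*=1/\beta$.

Put $\bar p=1-\beta$. On our event, uniformly in $g$ and $d$,

$$-\pi_g^{-1}\partial_g\Psi(d)=(1+O(\beta^6))\,\bar p\,(\bar p^{-1}+d_g)^{-2}.$$

At $d^*$ the left side is maximal at every $g$ with $d_g^*>0$, since otherwise moving mass between two coordinates would decrease $\Psi$. Comparing the largest and the smallest coordinate gives

$$\bar p^{-1}+\max_gd^*_g\le(1+O(\beta^6))\big(\bar p^{-1}+\min_gd^*_g\big).$$

As $\min_gd_g^*\le1/\beta\le\max_gd_g^*$, it follows that $\beta d_g^*=1+O(\beta^6)$.

Let $S_j$ be the set of those $i$ for which the code task $(j,i)$ has been observed. Put $c_j=c_{S_j}$ and $D^*=D(d^*,S)$. By Lemma 5 (ii), $F_0(D^*)=\Psi(d^*)$. So $D^*$ minimizes $F_0$ among feasible operators.

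Now let $\hat D$ be any feasible operator with $\Xi_n(\hat D)\le\inf\Xi_n+\eta^3$. Comparison with $D^*$ gives

$$\Xi_n(\hat D)\le2\beta,\qquad F_0(\hat D)\le\Psi(d^*)+2\eta^2,\qquad F_1(\hat D)\le F_1(D^*)+\eta.\tag{11}$$

In the next three steps, $s\lesssim t$ means $s\le t+B^{c'}\eta$ for a numerical constant $c'$ which does not depend on $\eta$. We write $s\approx t$ if $s\lesssim t$ and $t\lesssim s$. These relations may be multiplied by positive factors up to a fixed power of $B$, and up to a fixed power of $B$ of them may be added.

*Step 2: $\hat D$ passes the observed checks.* On $\Sigma$ the Hessian of $\Psi$ is diagonal, with entries at least $2n^{-1}(2+B)^{-3}\ge B^{-5}$. Since $d^*$ minimizes $\Psi$ on this convex set, (11) implies $d_g(\hat D)\approx d_g^*$ for all $g$.

Also by (11), on each sample entering $F_0$ the value of $\xi(\hat D,\cdot)$ exceeds the bound of Lemma 2 (i) by at most $2n\eta^2$. Checks have frequency at least $1/B$. Lemma 2 (iii) thus gives $\langle x,\hat Dx^\circ\rangle\gtrsim0$ for the pivot $x^\circ$ and every check $x$ of every observed code or anchor task.

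All anchor tasks have been observed, and their checks come with both signs. Hence

$$\langle e_\nu,\hat De_{\nu'}\rangle\approx\langle e_\nu,D^*e_{\nu'}\rangle\quad\text{for all }\nu,\nu'\in\mathcal V.\tag{12}$$

No $S_j$ is empty. The vector $u^j=(\hat De_j)^{(j)}$ therefore satisfies

$$u_0^j\approx d_j^*,\qquad\varphi(u^j)\gtrsim0\quad\text{for all }\varphi\in\Phi\cup\bigcup_{i\in S_j}\Phi_0(i).\tag{13}$$

*Step 3: the unobserved bits are 0.* For $i\in S_j$, (13) gives $u_{i,0}^j\lesssim0$. For $i\notin S_j$, the forms (6) give $u_{i,0}^j\lesssim u_0^j$. In both cases

$$u_{i,0}^j\lesssim d_j^*[c_j]_{i,0}.\tag{14}$$

By (12), (13) and the definition of $\tilde x_j$,

$$\langle\tilde x_j,(D^*-\hat D)\tilde x_j\rangle\approx\frac2k\sum_{i\in U^N}\big(d_j^*[c_j]_{i,0}-u_{i,0}^j\big)\gtrsim0.\tag{15}$$

By (10), the difference $F_1(\hat D)-F_1(D^*)$ is a linear combination of the left sides of (15). Its coefficients lie between $n^{-1}(1+B)^{-2}$ and 1, because every tie-breaking task has been observed. By (11) the difference is at most $\eta$. So each left side of (15) is $\approx0$, and then (14) holds with $\approx$ for all $j$ and $i$.

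*Step 4: the columns are close to codewords.* Fix $j$ and let $h(a)=u_0^j-u_{a,c_j(a)}^j$. Step 3 shows $h(i)\lesssim0$ for $i\in U^N\setminus S_j$. The second form in $\Phi_0(i)$ shows the same for $i\in S_j$. Since $(2q)^N=Q/\beta\le B$, Lemma 3 (ii) gives $h\lesssim0$ everywhere. Averaging, we get $\langle\psi_{j,c_j},\hat De_j\rangle\lesssim0$. From (9), (12), (13) and Lemma 5 (iii),

$$\langle\psi_{j,c_j},\hat D\psi_{j,c_j}\rangle\le2\beta^4+B^{c_1}\eta$$

for a numerical constant $c_1$. We now fix $\eta=B^{-c_1-1}$, which makes the right side at most $4\beta^4$.

*Conclusion.* Lemma 4 applies to $\hat D$ and every code task which has not been observed. By (8), $n\le\beta Jk$. A new task is therefore of this kind with probability at least

$$(1-\beta)\,\frac Jb\,\Big(1-\frac n{Jk}\Big)\ge(1-\beta)^3 .$$

So $R(\hat D)$ and $\Xi(\hat D)$ are at least $1-O(\beta)$, while $\Xi_n(\hat D)$ and $\Xi^*$ are at most $2\beta$. On the original scale all four are multiplied by $\kappa$, and the admissible optimization error is $\kappa\eta^3\ge B^{-3c_1-4}$. This proves Theorem 2 (i) with $c_0=3c_1+4$.

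### 4.4 The uniform deviation

Consider $\rho'$, and let $n\ge B^{3/2}$ and $f\in\{\hat\ell,\xi\}$. For any $S$ put $D_S=D(d^\circ,S)$. Let $\Gamma_S(j,i)$ be the expectation of $f(D_S,z)-f(D^\circ,z)$ for a sample $z$ from the task $(j,i)$.

If $i\in S_j$, then $\Gamma_S(j,i)=0$ by Lemmas 5 (ii) and 2 (ii). If $i\notin S_j$, then $\Gamma_S(j,i)\ge1-O(\beta)\ge1/2$ by Lemmas 5 (iii) and 4.

Every task has probability $\pi'=1/(Jk)\in[1/n,1/2]$. Let $\hat\pi_{ji}$ be the observed frequency of the task $(j,i)$, and choose $S_j=\{i:\hat\pi_{ji}>\pi'\}$. This choice depends on the tasks drawn, but not on the samples drawn from them. Bound $\Delta_n(f)$ below by the deviation at $D_S$, and subtract the deviation at $D^\circ$, which has mean zero. Conditioning on the tasks drawn, we obtain

$$\mathbb E\Delta_n(f)\ge\mathbb E\sum_{j,i}(\pi'-\hat\pi_{ji})\,\Gamma_S(j,i)\ge\frac14\sum_{j,i}\mathbb E|\hat\pi_{ji}-\pi'|\ge\frac18\sqrt{\frac{Jk}n}.$$

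The last step is the binomial inequality of section 3.1. On the original scale the bound is multiplied by $\kappa\ge\beta^7$. By (8) it is then at least $\beta^{18}B^{3/4}/(8\sqrt n)\ge B^{3/4-\gamma}/\sqrt n$. This completes the proof of Theorem 2. ∎

## 5 Proofs of the matching bounds

### 5.1 The uniform upper bound

We use Lemma 1 (iii) for the large eigenvalues of $D$ and Lemma 1 (ii) for the small ones.

*Proof of Theorem 3.* Let $d=\lceil\sqrt B\rceil$. Separating the $d$ largest eigenvalues, write any $D\in\mathcal D_B$ as $TT^*+E$, where

$$T:\mathbb R^d\to H,\qquad\|T\|_2^2\le B,\qquad E\succeq0,\qquad\|E\|_2^2\le\|E\|_\infty\|E\|_1\le B^2/d .$$

The operator $A=(XT,XE^{1/2})$ on $\mathbb R^d\oplus H$ satisfies $AA^*=XDX^*$. Changing first $T$ and then $E$, we get from Lemma 1

$$\big(f(D,z)-f(D',z)\big)^2\le8\|X(T-T')\|_2^2+8\|X(E-E')X^*\|_2^2 .$$

Fix the data, with associated operators $X_l$. Let $G_l\in\mathbb R^{m\times d}$ and $G_l'\in\mathbb R^{m\times m}$ have independent standard normal entries. By Slepian's lemma and the Cauchy–Schwarz inequality for the Hilbert–Schmidt inner product,

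$$\begin{aligned}\mathbb E\sup_D\sum_l\mathsf g_lf(D,z^l)&\le\sqrt8\;\mathbb E\sup_{T,E}\sum_l\big(\langle G_l,X_lT\rangle+\langle G_l',X_lEX_l^*\rangle\big)\\&\le\sqrt8\Big(\sqrt B\;\mathbb E\Big\|\sum_lX_l^*G_l\Big\|_2+\frac B{\sqrt d}\;\mathbb E\Big\|\sum_lX_l^*G_l'X_l\Big\|_2\Big)\\&\le\sqrt{8n}\,\big(\sqrt{Bd}+B/\sqrt d\big).\end{aligned}$$

The last line uses independence, $\mathbb E\|X_l^*G_l\|_2^2=d\|X_l\|_2^2\le d$ and $\mathbb E\|X_l^*G_l'X_l\|_2^2=\|X_l\|_2^4\le1$.

Since $\sqrt B\le d\le2\sqrt B$, the right side is at most $\sqrt8(1+\sqrt2)B^{3/4}\sqrt n$. The theorem follows from (4), its high probability form, and (3). ∎

### 5.2 An online method

The method is a dimension-free form of the matrix exponentiated gradient update [19]. Put $\vartheta=\sqrt{B\ln n/n}$ and $L_0=0$. For $l=1,\dots,n$ let

$$Z_{l-1}=n+\operatorname{tr}(e^{L_{l-1}}-I),\qquad D_l=\frac B{Z_{l-1}}\,(e^{L_{l-1}}-I),\qquad L_l=L_{l-1}+\vartheta\,\chi_l\otimes\chi_l .$$

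Here $\chi_l=X_l^*\alpha_l$, where $\alpha_l$ is the residual in (5) for the operator $D_l$ and the sample $z^l$. Each $D_l$ belongs to $\mathcal D_B$, and the output is $\bar D=n^{-1}\sum_lD_l$.

*Proof of Theorem 4.* (i) We may assume $\vartheta\le1$, because $\Xi\le1$. We have $\|\chi_l\|\le1$. More importantly, (5) and (2) give

$$\langle\chi_l,D_l\chi_l\rangle=\|v_{D_l}(z^l)\|^2\le1.\tag{16}$$

Choose an $n$-dimensional subspace containing all the $\chi_l$. On this subspace $Z_l=\operatorname{tr}e^{L_l}\ge n$, a formula which also defines $Z_n$. We have $e^{\vartheta\chi_l\otimes\chi_l}\preceq I+(\vartheta+\vartheta^2)\chi_l\otimes\chi_l$, so the Golden–Thompson inequality yields

$$\ln Z_l\le\ln Z_{l-1}+(\vartheta+\vartheta^2)\Big(\frac{\langle\chi_l,D_l\chi_l\rangle}B+\frac1n\Big).$$

On the other hand, $\ln Z_n\ge\|L_n\|_\infty\ge(\vartheta/B)\sum_l\langle\chi_l,D\chi_l\rangle$ for every $D\in\mathcal D_B$. Combining these bounds with $Z_0=n$, Lemma 1 (i) and (16), we find

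$$\sum_l\big(\xi(D_l,z^l)-\xi(D,z^l)\big)\le\sum_l\langle\chi_l,(D-D_l)\chi_l\rangle\le\frac{B\ln n}\vartheta+\vartheta n+2B\le4\vartheta n .$$

The operator $D_l$ is independent of $z^l$, and $\Xi$ is convex. Taking expectations proves the first inequality. The second follows from (3) and $\hat\ell\le\xi$.

(ii) Put $K=\lceil2n/\varepsilon\rceil$, so that $K\le\varepsilon B$. Take $n'$ orthonormal vectors, choose $K$ of them uniformly at random, and let the environment be uniform on the point masses at the corresponding pairs $(e,1)$.

By Lemma 2 (ii), such a task has objective $(1+\langle e,De\rangle)^{-1}$. Its test loss is the square of this number, hence at most the objective and at least $1-2\langle e,De\rangle$. Spreading the trace evenly over the chosen vectors shows that $\Xi^*\le K/B\le\varepsilon$.

Given the data, a new task is unobserved with probability at least $1-\varepsilon/2$. Its vector is then uniform among at least $n'-n$ candidates. On average over the choice of environment,

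$$\mathbb ER(\tilde D)\ge\Big(1-\frac\varepsilon2\Big)\Big(1-\frac{2B}{n'-n}\Big)\ge1-\varepsilon$$

if $n'$ is large enough. Some environment attains at least this average. ∎

## 6 Related work

### 6.1 Bounds for learning to learn

The term $B/\sqrt n$ is due to Maurer [13]. Denevi, Ciliberto, Stamos and Pontil [8] obtain the same order for projected stochastic gradient descent with ridge regression. They note that their comparison of online and batch learning rests on upper bounds alone, and ask for lower bounds. Our losses and our batch objective differ from theirs, so we answer a counterpart of that question.

Maurer, Pontil and Romera-Paredes [15] treat feature maps of rank $d$ through Lipschitz continuity in the features. In our notation their estimate has order $\sqrt{Bd/n}$. The proof of Theorem 3 combines their argument with that of [13], each on its own part of the spectrum.

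Online methods for linear representations are also studied by Bullins, Hazan, Kalai and Livni [5]. Theorem 4 (i) uses the standard potential argument for the update of [19] and the online-to-batch conversion of [7]. Its dependence on $B$ comes from (16), and it serves here as a benchmark.

Multi-task bounds for trace norm regularization, such as [14], concern the observed tasks and are unaffected by our example. Saunshi, Zhang, Khodak and Arora [16] separate convex from non-convex parametrizations in initialization-based meta-learning. In Theorem 1 the two methods share the parametrization, the base algorithm and the population objective.

### 6.2 Empirical minimization of convex objectives

Shalev-Shwartz, Shamir, Srebro and Sridharan [18] discovered that empirical minimization can fail on convex problems which online methods solve. The use of a small perturbation to select a bad minimizer is theirs. Feldman [10] obtained lower bounds linear in the dimension and used error-correcting codes in his constructions. Burla and Livni [6] show that all empirical minimizers, even approximate ones, can fail in linear dimension. Lower bounds for vector-valued linear prediction appear in [12] and [17].

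These are the closest precedents for Theorem 2. In them the multivariate convex loss is designed for the purpose. Here the objective is prescribed by [1], the loss is a fixed function of one prediction, and only the data can be chosen. Theorem 3 shows that this restriction matters: the failure ends near $B^{3/2}$ tasks, however large the dimension.

The code of section 3.3 is the low-degree extension familiar from [2]. Replacing a code by local linear inequalities is the idea of linear programming decoding [9]. Passing from one symbol to the whole word, one axis at a time, follows the relaxed local correction of tensor codes [11].

### 6.3 Scope of the example

The operator $D^\circ$ has a small empirical objective and transfers well. Theorem 2 (i) therefore concerns accurate minimization, and it does not say that crude minimization must fail.

The meta-algorithm (2) of [13] minimizes the average of $\hat\ell$ instead of $\xi$. Theorem 2 (ii) limits the uniform bounds available for it, but we have not determined the behavior of its exact minimizers. Nor do we determine the best uniform bound for the square loss, or for samples much smaller than $B$.

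## Appendix: Table of notation

| Notation | Meaning | Section |
|---|---|---|
| $m$, $n$ | examples per task, number of observed tasks | 1 |
| $\mathcal D_B$ | positive operators of trace at most $B=\lambda^{-1}$ | 1 |
| $\tau$ | width of the interval on which the loss vanishes | 2.1 |
| $\xi$, $\hat\ell$, $\omega_D$ | minimal objective, training error, weight vector | 1, 2.1 |
| $\Xi_n$, $\Xi$, $\Xi^*$ | empirical, expected and optimal objective | 1, 2.2 |
| $R$, $\Delta_n$, $C$ | transfer risk, inter-task deviation, total covariance | 2.2 |
| $U^N$, $c_S$, $[c]$ | bit positions, codeword of a set, its real vector | 3.3 |
| $\Phi$, $\Phi_t(i)$ | lists of linear forms | 3.3 |
| $\beta$, $Q$, $k$, $J$ | small parameter, code length, bits per column, number of columns | 4.1 |
| $d_g(D)$, $\Sigma$ | size of $D$ at a pivot, admissible vectors of sizes | 4.1 |
| $D(d,S)$ | operator recording the sets $S_j$ | 4.2 |
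| $\psi_{j,c}$ | direction measuring disagreement with $c$ | 4.2 |
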